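# An elementary proof for the subgroup test in three-level cluster randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, Wang, Tiwari and Ghosh (2024) proposed a likelihood-based test for a differential intervention effect between two subgroups in a balanced three-level cluster randomized trial. We give a short proof that their statistic is asymptotically standard normal. Its variance estimator telescopes to a sum of squares of independent differences, so the law of large numbers suffices. The closed forms and consistency of the variance component estimators follow from one scalar identity. The argument uses no matrices, covers subgroups at both levels, and requires only the number of clusters to grow. We also correct several statements that do not hold as printed.

*Keywords:* Cluster randomized trials, consistent test, nested random effects, variance component estimation.

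## 1. Introduction

In a three-level cluster randomized trial (CRT), students may be nested in classes and classes in schools, with whole schools assigned to an intervention. Whether the intervention acts differently on two subgroups is a question about an interaction, whose standard error must reflect this nesting. Power calculations for such questions appear in Dong, Kelcey and Spybrook (2018) and Li et al. (2023). Chakraborty et al. (2024), henceforth CWTG, consider subgroups at level one or two and standardize the estimated interaction using maximum likelihood estimators (MLEs) of the variance components. Their main result is that this statistic is asymptotically standard normal. Their derivation, written out for level two, inverts the covariance matrix through Kronecker products, applies a criterion of Szatrowski and Miller (1980), solves four trace equations, and expands the cofactors of an information matrix.

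The classical literature offers shorter routes. These models are orthogonal designs (Nelder, 1965; Tjur, 1984). One can therefore construct the projections onto the error strata, diagonalize the covariance matrix, and obtain the likelihood together with independent chi-squared sums of squares. This is the simplest earlier route to the full set of results that we know. Alternatively, one can apply a two-sample *t* test to within-cluster differences, as Cheung et al. (2008) do for community trials. That route rests on Student's theorem and does not by itself identify the MLEs. We borrow the differences from this second approach. We also borrow the device of integrating out nested Gaussian effects from the bottom upwards (Felsenstein, 1973; see also Papaspiliopoulos and Zanella, 2017).

### 1.1. Motivating example: large and small classes

Suppose that each school has equally many large and small classes, with equally many students sampled from each. Within each school, subtract the mean outcome of the small classes from that of the large classes. The school effect cancels, leaving one independent normal difference per school. The estimator of CWTG compares the average differences in the two arms. Their variance estimator appears to involve three estimated variance components, but it reduces to a multiple of the within-arm sum of squares of these differences. Hence the limit theorem needs nothing about the individual components.

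### 1.2. Our contributions

We prove the three theorems of CWTG, on closed forms, consistency and asymptotic normality, for both subgroup levels at once. The algebra rests on the identity

$$
\sum_{k=1}^b (x_k-t)^2=\sum_{k=1}^b(x_k-\bar x)^2+b(\bar x-t)^2. \tag{1}
$$

The ingredients are classical, and the simplification lies in what can be omitted. We need no projections, eigenvalues or information matrix. We also need neither the exact distribution of a residual sum of squares nor its independence from anything else, so the theorems of Cochran and Student are not used in the proofs. The proof of the limit theorem takes one paragraph and calls on no lemma. It requires only that the number of clusters grow, whereas CWTG let all three sample sizes grow.

At level two, we obtain their limit theorem exactly as printed. At level one, their model and their covariance table disagree. We prove the printed theorem under the covariance table when the subgroup variance is positive, a condition that cannot be dropped. Under the model, we show that it fails and prove it with the correct variance. We also repair two estimator formulas and replace the claim of unbiasedness, which is false, by the exact bias.

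Section 2 sets up the models and Section 3 states the results. Section 4 compares them with the simulations of CWTG, and Section 5 concludes. All proofs are in the technical appendix.

## 2. Statistical Model

### 2.1. The unified framework

There are $N_3\ge2$ clusters in each of two arms, $T$ and $C$. The responses are partitioned into nested *blocks* at tiers $r=0,1,2,3$. A block of tier 0 is one response, and a block of tier 3 is a cluster. Each block of tier $r+1$ consists of $b_r\ge2$ blocks of tier $r$, its *children*. We write $v^+$ for the parent of $v$.

Let $c_r$ be the number of responses in a block of tier $r$, and let $M_r$ be the number of such blocks. Put $M_4=0$ and $m_r=M_r-M_{r+1}$. Then $m_r\ge 2N_3$ and $M_r\le 2m_r$.

The subgroups enter at a tier $q\in\{1,2\}$ with $b_q=2$. Each block $p$ of tier $q+1$, called a *pair*, has a child $p_1$ in Subgroup 1 and a child $p_2$ in Subgroup 2. There are $K\ge N_3$ pairs per arm, and $m_q=2K$.

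Each block $v$ of tier $r$ carries an effect $u_v\sim N(0,\sigma_r^2)$, and all effects are independent. We assume $\sigma_0^2=\sigma_e^2>0$; the other variances may vanish. With $L$ indicating Subgroup 1 and $X$ indicating arm $T$, a response is

$$
Y=\beta_0+\tau L+\xi X+\delta LX+\sum_{v\ni Y}u_v. \tag{2}
$$

The hypothesis of interest is $H_0:\delta=0$. Define $\sigma^2=\sum_r\sigma_r^2$ and

$$
\lambda_r=\sum_{s\le r}c_s\sigma_s^2,\qquad \kappa_r=\lambda_r/c_r,\qquad\text{so that}\qquad \kappa_{r+1}=\kappa_r/b_r+\sigma_{r+1}^2,\quad \kappa_r\le\sigma^2. \tag{3}
$$

Averaging (2) over a block $v$ gives

$$
\bar Y_v=E\bar Y_v+\theta_v+e_v. \tag{4}
$$

Here $\theta_v$ is the sum of the effects of the blocks strictly containing $v$, and $e_v$ is $u_v$ plus the average of $e_w$ over the children $w$ of $v$, if any. By (3), the $e_v$ of tier $r$ are independent $N(0,\kappa_r)$ variables. Siblings share $\theta_v$, and $\theta_v=0$ for a cluster. Siblings also share $E\bar Y_v$ unless $r=q$: below tier $q$ they lie in one subgroup, and above it they contain both subgroups equally. For a pair $p$,

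$$
D_p:=\bar Y_{p_1}-\bar Y_{p_2}=\tau+\delta X_p+e_{p_1}-e_{p_2}. \tag{5}
$$

*Notations.* For values $x$ indexed by pairs or clusters, $\bar x^T$ and $\bar x^C$ are the arm averages. We write $W(x)$ for the sum of squared deviations of the values from their own arm averages. Quantities with subscript $-1$ are zero. In limits, the model parameters are fixed and the $b_r$ may vary arbitrarily with $N_3$.

### 2.2. Subgrouping at level one

Model (1) of CWTG has responses $Y_{ijgk}$ and random part $u_i+u_{j(i)}+u_{g(ij)}+\epsilon_{ijgk}$. It is our model (2) with

$$
(b_0,b_1,b_2)=(n,2,N_2),\qquad q=1,\qquad K=N_3N_2,\qquad \sigma_1^2=\sigma_{\rm grp}^2.
$$

### 2.3. Subgrouping at level two

Model (7) of CWTG has responses $Y_{igjk}$ and random part $u_i+u_{g(i)}+u_{j(ig)}+\epsilon_{igjk}$. It is our model (2) with

$$
(b_0,b_1,b_2)=(N_1,n,2),\qquad q=2,\qquad K=N_3.
$$

## 3. Methodology

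### 3.1. Estimation and testing

Define the sums of squares

$$
S_q=\frac{c_q}{2}W(D),\qquad S_3=c_3W\big((\bar Y_i)_{i\le 2N_3}\big),\qquad S_r=c_r\sum_{v\text{ of tier }r}(\bar Y_v-\bar Y_{v^+})^2\quad(r\ne q,3),
$$

which are positive almost surely, and the estimators

$$
\hat\delta=\bar D^T-\bar D^C,\qquad \hat\lambda_r=\frac{S_r}{m_r},\qquad \hat\sigma_r^2=\frac{\hat\lambda_r-\hat\lambda_{r-1}}{c_r}. \tag{6}
$$

As in CWTG, "MLE" refers to the solution of the likelihood equations without sign constraints on $\sigma_1^2,\sigma_2^2,\sigma_3^2$. Proposition 3.1.1 treats those constraints.

**Theorem 3.1.1.** *The estimators (6) are the MLEs. They give the unique stationary point, and the maximum, of the likelihood over the fixed effects and $\lambda\in(0,\infty)^4$.*

**Theorem 3.1.2.** *Put $a_q=1/K$, $a_3=1/N_3$, and $a_r=0$ otherwise. Then*

$$
E\hat\sigma_r^2-\sigma_r^2=\frac{a_{r-1}\lambda_{r-1}-a_r\lambda_r}{c_r},\qquad \operatorname{Var}(\hat\sigma_r^2)\le\frac{32\sigma^4}{N_3}.
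$$

*The bias is at most $\sigma^2/N_3$ in absolute value, so $\hat\sigma_r^2\overset{P}{\to}\sigma_r^2$ as $N_3\to\infty$.*

By (5), the $D_p$ are independent with variance $2\kappa_q$. The variance of $\hat\delta$, its plug-in estimator and the standardized statistic are therefore

$$
V=\frac{4\kappa_q}{K}=\frac{4}{c_qK}\sum_{r\le q}c_r\sigma_r^2,\qquad \hat V=\frac{4}{c_qK}\sum_{r\le q}c_r\hat\sigma_r^2,\qquad T=\frac{\hat\delta-\delta}{\sqrt{\hat V}}. \tag{7}
$$

The main result is the following.

**Theorem 3.1.3.** *The law of $T$ depends only on $K$, and $T\overset{d}{\to}N(0,1)$ as $N_3\to\infty$. The test that rejects $H_0$ when $|\hat\delta|/\sqrt{\hat V}>z_{1-\alpha/2}$ has limiting size $\alpha$, and its power tends to one for every $\delta\neq0$.*

**Proposition 3.1.1.** *The consistency of the variance component estimators and the limits in Theorem 3.1.3 remain valid if (i) negative estimates are replaced by zero, or (ii) the likelihood is maximized over nonnegative variance components.*

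### 3.2. Subgrouping at level one

Here $(S_0,S_1,S_2,S_3)=(SS_0,SS_1/2,SS_2,SS_3)$ in the notation of CWTG, and

$$
(m_0,\dots,m_3)=\big(4N_3N_2(n-1),\ 2N_3N_2,\ 2N_3(N_2-1),\ 2N_3\big).
$$

Thus (6) gives the formulas of their Theorem 3.1.1, except that the prefactor $1/n$ in their $\hat\sigma_2^2$ must be $1/(2n)$. The printed version converges to $2\sigma_2^2$. Also, $E\hat\sigma_{\rm grp}^2=\sigma_{\rm grp}^2-\kappa_1/K$, so the unbiasedness asserted in their Theorem 3.1.2 fails.

Equation (7) and their Proposition 3.1.2 give different variances, namely

$$
V=\frac{4(\sigma_e^2+n\sigma_{\rm grp}^2)}{N_3N_2n}\qquad\text{and}\qquad V^*=\frac{4(\sigma_e^2+nN_2\sigma_{\rm grp}^2)}{N_3N_2n}.
$$

The reason is that their covariance table, their equation (5), describes a *crossed* model. In that model, $u_{g(ij)}$ is replaced by an effect $u_{g(i)}\sim N(0,\sigma_{\rm grp}^2)$ shared by all classes of a school. Their model equation, design matrices and simulations use the nested effect $u_{g(ij)}$.

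Let $\hat V^*$ be $V^*$ evaluated at the estimators (6). Then $T^*=(\hat\delta-\delta)/\sqrt{\hat V^*}$ is the statistic of their Theorem 3.1.3 as printed.

**Proposition 3.2.1.**

*(a) In the crossed model with $\sigma_{\rm grp}^2>0$, we have $T^*\overset{d}{\to}N(0,1)$ as $N_3\to\infty$.*

*(b) In the nested model with $\sigma_{\rm grp}^2>0$, we have $T^*\overset{P}{\to}0$ as $N_3,N_2\to\infty$.*

*(c) If $\sigma_{\rm grp}^2=0$, the models coincide, and $P(\hat V^*<0)\to1/2$ as $n\to\infty$ and $N_2/N_3\to\infty$.*

The printed theorem thus holds in case (a) and fails in cases (b) and (c). For the nested model, the appropriate statistic is $T$.

### 3.3. Subgrouping at level two

Here $(S_1,S_2,S_3)=(SS_1,SS_2/2,SS_3)$, and

$$
(m_0,\dots,m_3)=\big(4N_3n(N_1-1),\ 4N_3(n-1),\ 2N_3,\ 2N_3\big).
$$

Thus (6) gives Theorem 3.2.1 of CWTG once $SS_0$ is read as $S_0=\sum_{i,g,j,k}(Y_{igjk}-\bar Y_{igj\cdot})^2$. Their printed $SS_0$ cannot yield the MLE of $\sigma_e^2$, because it changes when a constant is added to all responses in arm $T$. The unbiasedness asserted in their Theorem 3.2.2 also fails, since $E\hat\sigma_2^2=\sigma_2^2-\kappa_2/N_3$.

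The variance $V$ agrees with theirs, and $SS_0$ cancels from $\hat V$ whichever definition is used. Hence our Theorem 3.1.3 contains their Theorem 3.2.3 exactly as printed.

**Remark 3.3.1.** Student's theorem gives the exact law at either level. It states that, for two independent normal samples of size $K$ with a common variance, the centered difference of means divided by its pooled standard error has the $t_{2K-2}$ law. For the $D_p$, the squared pooled standard error is $W(D)/\{K(K-1)\}$, while the appendix shows that $\hat V=W(D)/K^2$. Hence $T\sim\sqrt{K/(K-1)}\;t_{2K-2}$. None of our proofs uses this remark.

## 4. Comparison with Simulation Studies

Remark 3.3.1 gives the exact size of the nominal 5% test. At level two, it agrees broadly with the rates in Table 2 of CWTG, each of which is based on 1000 runs.

| $N_3$ | Exact size | Range reported by CWTG |
|---|---|---|
| 10 | 0.079 | 0.069–0.079 |
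| 20 | 0.064 | 0.062–0.069 |
| 40 | 0.057 | 0.049–0.064 |
| 60 | 0.054 | 0.036–0.051 |

At level one, their Table 1 reports sizes between 0 and 0.015. This conservatism is in line with Proposition 3.2.1(b).

## 5. Conclusions

In the balanced nested model, the likelihood-based subgroup statistic is a function of independent within-pair differences. Its limit follows from the law of large numbers, and the supporting likelihood theory follows from repeated use of (1). The argument depends on balance and does not cover unequal block sizes.

## Supplementary Material

### S.1. Technical appendix

The three theorems are proved independently of one another. Only the first uses the following lemma.

Put $R_v=\bar Y_v-E\bar Y_v$ and $Q_r=c_r\sum_{v\text{ of tier }r}(R_v-R_{v^+})^2$, with $R_{v^+}=0$ when $v$ is a cluster.

**Lemma 1.** *Up to a factor depending only on the design, the likelihood is*

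$$
\prod_{r=0}^3\lambda_r^{-m_r/2}\exp\{-Q_r/(2\lambda_r)\}. \tag{S1}
$$

*Proof.* Let $\varphi_\kappa$ be the $N(0,\kappa)$ density, and put $P_r=\prod_{v\text{ of tier }r}\varphi_{\kappa_r}(R_v-\theta_v)$. Then $P_0$ is the density of the data given the effects of tiers 1, 2 and 3.

Let $v$ have tier $r+1$. Its children $w$ all have $\theta_w=\theta_v+u_v$, and their $R_w$ average to $R_v$. By (1),

$$
\prod_w\varphi_{\kappa_r}(R_w-\theta_w)\ \propto\ \lambda_r^{-(b_r-1)/2}\exp\Big\{-\frac{c_r}{2\lambda_r}\sum_w(R_w-R_v)^2\Big\}\,\varphi_{\kappa_r/b_r}(R_v-\theta_v-u_v).
$$

Only the last factor involves $u_v$. Averaging it over $u_v\sim N(0,\sigma_{r+1}^2)$ gives $\varphi_{\kappa_{r+1}}(R_v-\theta_v)$, by (3). Since $M_{r+1}(b_r-1)=m_r$, averaging $P_r$ over the effects of tier $r+1$ gives the $r$th factor of (S1) times $P_{r+1}$, up to a design constant. Apply this for $r=0,1,2$. What remains is $P_3$, which is proportional to the last factor of (S1). ∎

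The likelihood equations are rational in the parameters, so they are the stationarity equations of (S1) also when the sign constraints are dropped.

*Proof of Theorem 3.1.1.* For $r\ne q,3$, siblings share their expectation, so $Q_r=S_r$. For the children $v$ of a pair $p$, we have $R_v-R_p=\pm(D_p-\tau-\delta X_p)/2$. Hence

$$
Q_q=\frac{c_q}{2}\sum_p(D_p-\tau-\delta X_p)^2,\qquad Q_3=c_3\sum_i(\bar Y_i-\mu-\nu X_i)^2,
$$

where $\mu=\beta_0+\tau/2$ and $\nu=\xi+\delta/2$. The parameters $\tau,\delta,\mu,\nu$ vary freely. For every $\lambda$, identity (1) shows that the unique stationary point and optimum in these parameters fits the arm averages. This gives $\hat\delta=\bar D^T-\bar D^C$ and $Q_r=S_r$ for all $r$. Up to a constant, minus twice the log-likelihood is then

$$
\sum_{r=0}^3 m_r\big(\log\lambda_r+\hat\lambda_r/\lambda_r\big). \tag{S2}
$$

The derivative in $\lambda_r$ has the sign of $\lambda_r-\hat\lambda_r$, so $\hat\lambda$ is the unique stationary point and minimizer. Solving (3) for the $\sigma_r^2$ gives (6). ∎

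*Proof of Theorem 3.1.2.* Each $S_r/\lambda_r$ is the within-group sum of squares of $M$ independent standard normal variables arranged in $G$ groups. Indeed, by (4) and (5), we may standardize:

- for $r\ne q,3$, the $e_v$ grouped by parent, with $(M,G)=(M_r,M_{r+1})$;
- for $r=q$, the $D_p$ grouped by arm, with $(M,G)=(m_q,2)$;
- for $r=3$, the $\bar Y_i$ grouped by arm, with $(M,G)=(m_3,2)$.

By (1) with $t=0$, this quantity is a sum of $M$ squares of independent standard normals minus a sum of $G$ such squares. Its mean is $M-G=m_r(1-a_r)$. By the triangle inequality in $L^2$, its standard deviation is at most $\sqrt{2M}+\sqrt{2G}\le4\sqrt{m_r}$. Thus

$$
E(\hat\lambda_r/\lambda_r)=1-a_r,\qquad \operatorname{Var}(\hat\lambda_r/\lambda_r)\le 16/m_r\le 8/N_3. \tag{S3}
$$

Substitute into (6), and use $\lambda_{r-1}/c_r\le\lambda_r/c_r\le\sigma^2$ and $0\le a_r\le1/N_3$. This gives the bias formula, its bound, and a standard deviation of at most $2\sigma^2\sqrt{8/N_3}$. Chebyshev's inequality gives consistency. ∎

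*Proof of Theorem 3.1.3.* The sum defining $\hat V$ telescopes, so $\hat V=4\hat\lambda_q/(c_qK)=W(D)/K^2$. By (5), the variables $z_p=(D_p-\tau-\delta X_p)/\sqrt{2\kappa_q}$ are independent standard normals. Using (1) in each arm,

$$
\frac{\hat\delta-\delta}{\sqrt V}=\sqrt{\frac K2}\,(\bar z^T-\bar z^C),\qquad 
\frac{\hat V}{V}=\frac{\hat\lambda_q}{\lambda_q}=\frac1{2K}\sum_pz_p^2-\frac{(\bar z^T)^2+(\bar z^C)^2}{2}. \tag{S4}
$$

So the law of $T$ depends only on $K$. The first quantity in (S4) is exactly $N(0,1)$, and the second tends to 1 in probability by the law of large numbers. Slutsky's theorem gives $T\overset{d}{\to}N(0,1)$, and hence the limiting size. Finally, $V\le4\sigma^2/N_3\to0$, so $|\hat\delta|/\sqrt{\hat V}\overset{P}{\to}\infty$ when $\delta\ne0$. ∎

### S.2. Sign constraints and the printed level one statistic

*Proof of Proposition 3.1.1.* By (S3), $\eta:=\max_r|\hat\lambda_r/\lambda_r-1|\overset{P}{\to}0$. We show that, when $\eta<1$, the modified estimates satisfy $|\tilde\lambda_r/\lambda_r-1|\le7\eta$ for all $r$. This suffices, because then $|\tilde\sigma_r^2-\sigma_r^2|\le14\eta\sigma^2$ and $\tilde V/V=\tilde\lambda_q/\lambda_q\overset{P}{\to}1$, while $\hat\delta$ is unchanged.

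(i) Replacing a negative $\hat\sigma_s^2$ by zero moves it closer to $\sigma_s^2$. Therefore

$$
|\tilde\lambda_r-\lambda_r|\le\sum_{s\le r}c_s|\hat\sigma_s^2-\sigma_s^2|\le\eta\sum_{s\le r}(\lambda_s+\lambda_{s-1})\le7\eta\lambda_r.
$$

(ii) We must minimize (S2) over candidates $0<\ell_0\le\dots\le\ell_3$. Problems of this kind go back to Thompson (1962), and we use a standard clipping device from order-restricted inference (Barlow et al., 1972). Move each $\ell_r$ to the nearest point of $[(1-\eta)\lambda_r,(1+\eta)\lambda_r]$, an interval that contains $\hat\lambda_r$. The endpoints are nondecreasing in $r$, so the ordering is preserved. Any coordinate that changes moves toward $\hat\lambda_r$ without passing it, which strictly lowers (S2). Hence a minimizer exists by compactness, and every minimizer lies in these intervals. ∎

*Proof of Proposition 3.2.1.* In the crossed model,

$$
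D_{ij}=\tau+\delta X_i+(u_{1(i)}-u_{2(i)})+(\bar\epsilon_{ij1\cdot}-\bar\epsilon_{ij2\cdot}).
$$

Thus $\hat\delta\sim N(\delta,V^*)$, and still $\operatorname{Var}(D_{ij})=2\kappa_1$.

In both models the $z_p$ are therefore standard normal and independent across clusters, and the expression for $\hat\lambda_1/\lambda_1$ in (S4) holds. Its first term is an average of $2N_3$ independent cluster averages, each with mean 1 and variance at most 2. Its second term is nonnegative with mean at most $1/N_3$. So $\hat\lambda_1/\lambda_1\overset{P}{\to}1$.

The estimator $\hat\lambda_0$ involves only the errors, so it satisfies (S3) in both models. Since $\lambda_1/n\le\sigma^2$, both $\hat\sigma_e^2$ and $\hat\sigma_{\rm grp}^2$ are consistent. If $\sigma_{\rm grp}^2>0$, then $\hat V^*/V^*$ is a weighted average of $\hat\sigma_e^2/\sigma_e^2$ and $\hat\sigma_{\rm grp}^2/\sigma_{\rm grp}^2$, so it tends to 1 in probability. Slutsky's theorem gives (a).

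In the nested model, $\hat\delta\sim N(\delta,V)$ and $V/V^*\le(\sigma_e^2+\sigma_{\rm grp}^2)/(N_2\sigma_{\rm grp}^2)\to0$. This gives (b).

For (c), we have $\lambda_1=\lambda_0$, so $\hat V^*$ has the sign of

$$
\sqrt K\Big(\frac{\hat\lambda_1}{\lambda_1}-1\Big)-\Big(1-\frac1{N_2}\Big)\sqrt K\Big(\frac{\hat\lambda_0}{\lambda_0}-1\Big)+\sqrt{\frac{N_3}{N_2}}.
$$

The first term converges in distribution to $N(0,1)$, by (S4) and the central limit theorem. The second has mean zero and variance at most $16K/m_0=4/(n-1)\to0$. The third tends to zero. Hence $P(\hat V^*<0)\to1/2$. ∎
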